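\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}

\begin{document}

\title{Computing Gaussian quantum discord to exponential precision\\ is in P for bosons and EXP-complete for fermions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the complexity of Gaussian quantum discord and Gaussian entanglement of formation for multimode Gaussian states, given by their covariance matrices, when the additive error $\epsilon$ is specified in binary. For bosons, both can be computed deterministically in time polynomial in the input length and in $\log(1/\epsilon)$. By a theorem of Gao and Adesso, the algorithm also yields the unrestricted discord, entanglement of formation and entanglement cost of every bosonic Gaussian state, and the classical capacity of every bosonic Gaussian channel under a mean photon number constraint. For fermions, with the parity superselection rule and with Gaussian measurements defined as POVMs with Gaussian elements, both problems are EXP-complete. The unrestricted discord and entanglement of formation of fermionic Gaussian states are EXP-hard. The separation between bosons and fermions therefore needs no complexity assumption. All four fermionic problems remain NP-hard when the error is inverse polynomial in the number of modes.
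\end{abstract}

\section{Introduction}

Quantum discord \cite{HV01,OZ01} is the part of the correlation in a bipartite state that no measurement on one party can retrieve. Huang \cite{Hua14} showed that computing it from a density matrix is NP-complete, as is computing entanglement of formation. He asked whether important classes of states escape this hardness, and closed by asking for the complexity of Gaussian entanglement of formation \cite{WGK04} and Gaussian discord \cite{AD10,GP10}. Gaussian states describe free bosons and free fermions. They are specified by covariance matrices, from which their entropies are easily found. Discord, however, optimizes over measurements on a Hilbert space of exponential or infinite dimension, so Huang's theorem gives neither hardness nor membership in NP for this input format.

For bosons, Gaussian discord has a closed formula on two modes \cite{AD10}. Gao and Adesso \cite{GA26}, following \cite{Ade26a}, recently proved that Gaussian ensembles are optimal for any number of modes, and that the remaining minimization is geodesically convex; see \cite{MW26} for geodesic convexity of a related entanglement measure. This excludes spurious local minima, but it does not settle the complexity. No general algorithm for geodesically convex minimization is known to be polynomial in the dimension and in $\log(1/\epsilon)$, and we know of no earlier bound of this kind for the problems studied here. For fermions, entanglement of formation is not additive \cite{SNS26}, and Gaussian ensembles need not be optimal \cite{Ade26b}. We know of no earlier hardness result for the single-copy discord or entanglement of formation of fermionic Gaussian states.

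We answer Huang's question for both kinds of particles. For bosons, the two Gaussian quantities can be computed to exponential precision in polynomial time (theorem \ref{boson}). With \cite{GA26}, this covers the unrestricted and regularized quantities, and the photon-number-constrained classical capacity of Gaussian channels (corollary \ref{capacity}). For fermions obeying parity superselection, the two Gaussian quantities are EXP-complete at that precision, and the unrestricted ones are EXP-hard (theorem \ref{fermion}). Since $\mathrm{P}\ne\mathrm{EXP}$, no deterministic polynomial-time algorithm exists for them. At inverse polynomial precision they are NP-hard.

The bosonic algorithm rests on a comparison: along every geodesic of pure states, the second derivative of a slightly smoothed entanglement entropy agrees with that of a log-determinant up to a logarithmic factor. The fermionic reduction builds a state whose optimal measurement must consist of nearly product vectors satisfying prescribed local constraints. The requirement that the measurement operators sum to the identity then encodes an exponentially large linear program.

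\section{Gaussian states and their quantum discord}

Logarithms are natural. For a bipartite state let
\begin{equation}
H(\rho_{AB})=\inf\sum_ip_iS(\rho_A^i),\qquad D(\rho_{AB})=S(\rho_B)-S(\rho_{AB})+H(\rho_{AB}).
\end{equation}
The infimum runs over POVMs on $B$, where outcome $i$ has probability $p_i$ and leaves $A$ in the state $\rho_A^i$. The quantity $D$ is the discord. Entanglement of formation $E_F$ is the least average entanglement entropy of a pure-state ensemble for the state. Restricting to Gaussian measurements, or to ensembles of pure Gaussian states, defines $H_G$, $D_G$ and $E_G$.

A \emph{bosonic} Gaussian state has a real covariance matrix $V$ with $V+i\Omega\ge0$, where $\Omega$ is the symplectic form. It is pure if and only if $V$ is symplectic; we reserve the letter $\gamma$ for pure covariance matrices. In terms of the symplectic eigenvalues $\nu_j\ge1$, its entropy is
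\begin{equation}
S(V)=\sum_jg(\nu_j),\qquad g(\nu)=\frac{\nu+1}2\log\frac{\nu+1}2-\frac{\nu-1}2\log\frac{\nu-1}2.
\end{equation}
A Gaussian measurement projects onto the displacements of a fixed pure Gaussian state.

For \emph{fermions}, all states and measurement operators are required to commute with parity. Write $(f_j)=(a_1,\dots,a_n,a_1^\dag,\dots,a_n^\dag)$. The covariance matrix $\bP_{jk}=\langle f_k^\dag f_j\rangle$ satisfies $0\le\bP\le1$, and a Gaussian state has entropy $-\tr\bP\log\bP$. If the state commutes with particle number, then $\bP=P\oplus(1-P^T)$ with $P_{jk}=\langle a_k^\dag a_j\rangle$. A Gaussian measurement is a POVM whose elements are multiples of pure Gaussian states. This is the class of measurements dual to $E_G$.

\begin{lemma}
\label{known}
(a) For a pure Gaussian state on $ABC$, $H(\rho_{AB})=E_F(\rho_{AC})$ \cite{KW04} and $H_G(\rho_{AB})=E_G(\rho_{AC})$.

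(b) For bosons, $E_G(V)=\min_{\gamma\le V}S(\gamma_A)$ \cite{WGK04}.

(c) For bosonic Gaussian states, $E_F$, $E_G$ and the entanglement cost $E_C$ coincide and are additive \cite{GA26}.
\end{lemma}

The Gaussian half of (a) follows from the modewise decomposition \cite{BR03}. Up to Gaussian unitaries on $B$ and on $AC$, the pure state is a product of vacua and pairs $\sum_k\lambda^k|kk\rangle$. A measurement vector on $B$ is therefore turned into a conditional state by complex conjugation and multiplication by $\prod_j\lambda_j^{\hat n_j}$. For fermions this is a bijection of the pure Gaussian states of the paired modes. For bosons it reaches a dense set of the $\gamma\le V$, by (\ref{disk}) below.

Covariance matrices, thresholds and errors are given by rational numbers written in binary. Eigenvalues, and standard functions of matrices such as square roots, can be computed to polynomially many bits in polynomial time. The same then holds for Gaussian entropies and canonical Gaussian purifications (see \cite{HW01} for bosons).

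\section{Polynomial-time computation for bosons}

\begin{theorem}[bosonic discord is in P]
\label{boson}
A deterministic algorithm takes the covariance matrix of a bipartite bosonic Gaussian state, with any number of modes, and a number $\epsilon>0$. In time polynomial in the input length and in $\log(1/\epsilon)$, it computes $E_G=E_F=E_C$ and $D_G=D$ within $\epsilon$. The regularized discord has the same value as $D$.
\end{theorem}

We solve a slightly more general problem. For a Gaussian channel $\Phi(\gamma)=K\gamma K^T+Y$, put
\begin{equation}
E_\Phi(V)=\min_{\gamma\le V}S(\Phi(\gamma)).
\end{equation}
The partial trace gives $E_G$. Let $n$ bound the numbers of input and output modes.

Let $\mathfrak p$ be the space of real symmetric matrices that anticommute with $\Omega$. The pure covariance matrices are the $e^X$ with $X\in\mathfrak p$. The geodesics through $\gamma$ are $\gamma(t)=\gamma^{1/2}e^{tX}\gamma^{1/2}$ with $X\in\mathfrak p$, and primes will denote derivatives along them. The geodesic from $\gamma_0$ to $\gamma_1$ is the weighted geometric mean, which satisfies $\gamma_0\#_t\gamma_1\le(1-t)\gamma_0+t\gamma_1$. In particular the constraint $\gamma\le V$ is geodesically convex. It implies $\|V\|^{-1}\le\gamma\le\|V\|$.

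\begin{lemma}[continuity]
\label{cont}
If $V\le V'\le(1+\delta)V$ with $\delta\le1$, then
$0\le E_\Phi(V)-E_\Phi(V')\le n\,g\big(1+O(\|V\|^3\sqrt\delta)\big)$.
\end{lemma}

\begin{proof}
By monotonicity we may take $V'=(1+\delta)V$. Use symplectic coordinates in which $V$ is in Williamson form; this does not increase $\|V\|$. Then $\Theta=(V-1)(V+1)^{-1}$ commutes with $\Omega$. For $C=(\gamma-1)(\gamma+1)^{-1}\in\mathfrak p$, the constraint $\gamma\le V$ reads $C\le\Theta$, and conjugation by $\Omega$ gives $-C\le\Theta$. So the feasible set is
\begin{equation}
C=\Theta^{1/2}W\Theta^{1/2},\qquad W\in\mathfrak p,\quad\|W\|\le1.
\label{disk}
\end{equation}
Using the same $W$ for $V$ and for $V'$ gives $\|C-C'\|\le2\sqrt\delta$. Hence $\|\gamma-\gamma'\|=O(\|V\|^2\sqrt\delta)$, and $\gamma\le t\gamma'$ with $t=1+O(\|V\|^3\sqrt\delta)$. Thus $\Phi(\gamma)\le t\Phi(\gamma')$. Symplectic eigenvalues are monotone, and $g(t\nu)-g(\nu)\le g(t)$ because $\nu g'(\nu)$ is decreasing.
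\end{proof}

\begin{lemma}[comparison with a log-determinant]
\label{compare}
Let $0<\delta\le1$, $f(\gamma)=S((1+\delta)\Phi(\gamma))$ and $f_2(\gamma)=\frac12\log\det\Phi(\gamma)$. Along every geodesic,
\begin{equation}
0\le\tfrac13f_2''\le f''\le\kappa f_2'',\qquad|f_2'''|\le\|X\|_1f_2'',\qquad\text{where }\kappa=1+\log(2/\delta).
\end{equation}
\end{lemma}

\begin{proof}
The channel has a dilation \cite{CEGH08}: $\Phi(\gamma)$ is the $A$ block of a pure covariance matrix $\tilde\gamma=Z(\gamma\oplus1)Z^T$, with $Z$ symplectic. The map $\gamma\mapsto\tilde\gamma$ preserves geodesics. Write the symplectic eigenvalues of $\Phi(\gamma)$ as $\cosh u_j$.

We first recall the argument of \cite{GA26}, which shows that $\sum_j\varphi(u_j)$ is geodesically convex for every even convex $\varphi$. Let $\Pi=1_A\oplus(-1)$. Apart from ones, $\tilde\gamma^{-1}\Pi\tilde\gamma\Pi$ has the eigenvalues $e^{\pm2u_j}$, each twice. For positive matrices, monotonicity of the geometric mean gives
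\begin{equation}
\lambda_{\max}\big((A_0\#A_1)^{-1}(B_0\#B_1)\big)^2\le\lambda_{\max}(A_0^{-1}B_0)\,\lambda_{\max}(A_1^{-1}B_1).
\end{equation}
Apply this to all exterior powers of $A_i=\tilde\gamma_i$ and $B_i=\Pi\tilde\gamma_i\Pi$. It shows that the ordered logarithmic spectrum at the midpoint is majorized by the average of those at the endpoints. Convexity follows.

Now take $\varphi(u)=g((1+\delta)\cosh u)$, and put $q=(1+\delta)^{-2}$ and $y=\cosh^{-2}u=(\log\cosh u)''$. We have
$g(\nu)=\log(e\nu/2)-\sum_{k\ge1}\nu^{-2k}/(2k(2k+1))$ and $(y^k)''=4k^2y^k-2k(2k+1)y^{k+1}$. Therefore
\begin{equation}
\varphi''(u)=\sum_{k\ge1}\Big(q^{k-1}(1-q)+\frac{q^k}{2k+1}\Big)y^k.
\end{equation}
All coefficients are positive, the first is at least $1/3$, and their sum is at most $\kappa$. So $\varphi-\frac13\log\cosh$ and $\kappa\log\cosh-\varphi$ are both convex. The previous paragraph, applied to them, gives the bounds on $f''$.

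By the Cauchy--Binet formula, $\det\Phi(\gamma(t))=\sum_Ic_Ie^{tx_I}$, where $c_I\ge0$ and the $x_I$ lie in an interval of length $\|X\|_1$. Then $2f_2''$ and $2f_2'''$ are the variance and third central moment of a distribution on that interval. This gives the last inequality.
\end{proof}

\begin{proof}[Proof of theorem \ref{boson}]
Let $L$ be the input length plus $\log(1/\epsilon)$, and let $\poly$ denote a polynomial in $L$. Choose $\delta=2^{-O(L)}$ and $V'=(1+\delta)V$ so that $f^*=\min_{\gamma\le V'}f$ is within $\epsilon/4$ of $E_\Phi(V)$. This is possible by lemma \ref{cont} and its proof. For $\mu=1,2,4,\dots$ we approximately minimize the geodesically convex function
\begin{equation}
F_\mu=\mu f+\beta,\qquad\beta(\gamma)=-\log\det(V'-\gamma),
\end{equation}
on $\gamma<V'$. Call $F_\mu(\gamma)-\min F_\mu$ the gap of $\gamma$.

\emph{Local estimate.} With $G=\gamma^{1/2}(V'-\gamma)^{-1}\gamma^{1/2}$, the derivatives at $t=0$ are
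\begin{equation}
\beta''=\tr(GX)^2+\tr GX^2,\qquad\beta'''=2\tr(GX)^3+3\tr GXGX^2+\tr GX^3.
\end{equation}
Hence $|\beta'''|\le(3\sqrt{\beta''}+\|X\|)\beta''$. Moving the base point along the geodesic conjugates $X$ by an orthogonal matrix, so this holds for all feasible $t$. By lemma \ref{compare}, $h=(\mu f_2+\beta)''$ satisfies $|h'|\le(3\sqrt h+\|X\|_1)h$.

Define a Euclidean norm on $\mathfrak p$ by $|X|_\gamma^2=h(0)+2n\|X\|_2^2$. If $|X|_\gamma=1$, then $h(0)\le1$ and $\|X\|_1\le1$. The differential inequality gives $h(0)/2\le h(t)\le2h(0)$ for $0\le t\le1/10$. On this interval $\beta$ stays finite, so $\gamma(t)<V'$, and
\begin{equation}
h(0)/6\le F_\mu''(t)\le2\kappa.
\label{local}
\end{equation}

\emph{One step.} Let $\ell=\max_{|X|_\gamma=1}(-F_\mu'(0))$, which is found by solving a linear system. Put $R=4n\log\|V'\|$ and $\ell_0=1/(200+2R)$. If $\ell\ge\ell_0/2$, move in the maximizing direction for time $\ell_0/(4\kappa)$. By (\ref{local}), $F_\mu$ decreases by at least $\ell_0^2/(16\kappa)$.

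If $\ell\le\ell_0$, we claim that the gap is at most $1$. Let the geodesic with $|X|_\gamma=1$ reach a minimizer at time $T$. If $h(0)\ge1/2$, then $F_\mu'(1/10)\ge1/120-\ell>0$, so $T\le1/10$. Otherwise $2n\|X\|_2^2>1/2$. Since $\|TX\|\le2\log\|V'\|$, this gives $T\le2R$. In both cases convexity bounds the gap by $\ell T\le1$.

\emph{Number of steps.} Start from the pure state $\gamma_0=V\#(\Omega V^{-1}\Omega^T)\le V$. We have $\beta(\gamma_0)\le\poly$. On the feasible set, $\beta\ge-\poly$ and $0\le f\le\poly$. So the initial gap is at most $\poly$.

Suppose that $\gamma$ has gap at most $1$ for $F_\mu$. Let $\gamma^*$ attain $f^*$, and compare $\gamma$ with $\hat\gamma=\gamma^*\#_{1/\mu}\gamma_0$. This point satisfies $V'-\hat\gamma\ge(V'-\gamma_0)/\mu$ and $f(\hat\gamma)\le f^*+f(\gamma_0)/\mu$. Hence
\begin{equation}
\mu(f(\gamma)-f^*)\le B:=\poly+2n\log\mu.
\label{path}
\end{equation}
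Since $\min F_{2\mu}\ge\min F_\mu+\mu f^*$, the gap of $\gamma$ for $F_{2\mu}$ is at most $B+1$. Each doubling therefore takes $O(B\kappa/\ell_0^2)$ steps. After $O(L)$ doublings, (\ref{path}) gives $f(\gamma)-f^*\le\epsilon/4$.

\emph{Precision.} Every iterate has gap at most $\poly$. The comparison with $\hat\gamma$ then gives $\beta\le\poly$, so $V'-\gamma\ge2^{-\poly}$. The arguments of $g$ are at least $1+\delta$. Thus all functions used, and their first three derivatives, are bounded by $2^{\poly}$ in a $2^{-\poly}$ neighborhood of each iterate. We store $\log\gamma\in\mathfrak p$ to polynomially many bits, which preserves purity exactly and loses at most half of each decrease. The overlap between the two ranges of $\ell$ absorbs the error in evaluating $\ell$.

This computes $E_\Phi$, and in particular $E_G$. For discord, compute a purification and round its $AC$ block upward, as lemma \ref{cont} permits. All remaining assertions follow from lemma \ref{known}.
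\end{proof}

\begin{remark}
Control of third derivatives along geodesics is the basis of the algorithms in \cite{AGLOW18,HNW23}, and Newton steps under a multiplicatively stable Hessian are analyzed in \cite{KSJ18}. The entanglement entropy has unbounded second derivatives at product states. Lemma \ref{compare} shows that smoothing it to exponential accuracy costs only a polynomial factor.
\end{remark}

\section{NP-hardness/EXP-completeness for fermions}

\begin{theorem}[hardness of fermionic discord]
\label{fermion}
The input is the covariance matrix of a bipartite fermionic Gaussian state on $n$ modes, together with numbers $b$ and $\epsilon>0$. The task is to distinguish (Y) $D_G\le b$ from (N) $D_G\ge b+\epsilon$.

(a) With $\epsilon$ given in binary, this problem and the corresponding problem for $E_G$ are EXP-complete. Those for $D$ and $E_F$ are EXP-hard.

(b) All four problems are NP-hard for $\epsilon=1/\poly(n)$.
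\end{theorem}

The proof has two ingredients. Lemma \ref{compile} turns local constraints on a product measurement into a Gaussian state. Lemma \ref{lp} supplies constraints that are EXP-hard to meet.

Consider $m$ sites with two modes each, and let $\tau=4^{-m}1$ be their maximally mixed state. A \emph{configuration} $\phi$ is a product state in which each site is empty, is full, or holds one particle in a pure orbital. Its matrix $P$ is a direct sum of projections
\begin{equation}
P_v=\tfrac12(n_v+r_v\cdot\sigma),\qquad n_v\in\{0,1,2\},\quad r_v\in\mathbb R^3,
\end{equation}
where $\sigma$ is the vector of Pauli matrices. The number $\chi_v=|r_v|^2$ equals $1$ if $n_v=1$ and $0$ otherwise. We call a site with $n_v=1$ \emph{active}.

A function of $\phi$ is \emph{linear} if it equals $\langle W\rangle_\phi$ for a fixed operator $W$. Examples are the entries of $P_v$, all functions of $n_v$, and products of these over distinct sites. For each of the six Pauli eigenvectors $\zeta$, let $u_{v,\zeta}=\langle\zeta|P_v|\zeta\rangle^2$. These are the functions $(n_v\pm r_{v,i})^2/4$. Their span contains
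\begin{equation}
r_{v,i},\qquad r_{v,i}^2-\chi_v/3,\qquad U_v=\sum_\zeta u_{v,\zeta}=(3n_v^2+\chi_v)/2,
\label{span}
\end{equation}
and $U_v$ is linear. A \emph{penalty of degree $d$} is a sum $Q(\phi)$ of two-site terms
\begin{equation}
\sum_{\zeta,\xi}c_{\zeta\xi}u_{v,\zeta}u_{w,\xi}+\langle W_{vw}\rangle_\phi,\qquad v\ne w,
\end{equation}
with each site in at most $d$ terms. The numbers $|c_{\zeta\xi}|$ and $\|W_{vw}\|$ are bounded by a fixed constant.

\begin{lemma}[from penalties to discord]
\label{compile}
Let $Q$ be a penalty of degree $d$, and let $0<\omega<1/2$. In time $\poly(m,d,\log(1/\omega))$ one can compute a fermionic Gaussian state on $O(md)$ modes, a number $b$, and a number $\epsilon\ge(\omega/md)^{O(d)}$ with the following properties.

(Y) If $Q$ vanishes on some ensemble of configurations with $\E\phi=\tau$, then $H\le H_G\le b$.

(N) If $\E Q\ge\omega$ for every ensemble of configurations with $\|\E\phi-\tau\|_1\le\omega$, then $H_G\ge H\ge b+\epsilon$.
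\end{lemma}

\begin{proof}
\emph{The state.} Since $U_vU_w$ is linear, we may assume that all $c_{\zeta\xi}\le0$. Divide the products $u_{v,\zeta}u_{w,\xi}$ occurring in $Q$ into $k=72d$ classes, so that products in the same class involve disjoint pairs of sites. For class $\alpha$, let $R_\alpha$ be the $2m\times2m$ matrix
$\sum x\,(|\zeta\rangle_v\langle\xi|_w+|\xi\rangle_w\langle\zeta|_v)$, with $2x^4=-ac_{\zeta\xi}$. The constant $a>0$ is chosen so that $\|R_\alpha\|\le1$. For every configuration,
\begin{equation}
\sum_{\alpha=1}^k\tr(R_\alpha P)^4=\langle W_1\rangle_\phi-aQ(\phi),\qquad\|W_1\|=O(mk).
\label{quartic}
\end{equation}
With a sufficiently small constant $c_0$, set
\begin{equation}
\eta=\frac{c_0\omega}{(mk)^4},\quad\nu=\eta^{10k+30},\quad\nu_\alpha=\nu\eta^{4\alpha},\quad\delta_\alpha=\eta^{k+2-\alpha},\quad\lambda=\frac{\nu_\alpha\delta_\alpha^4}{12}=\frac{\nu\eta^{4k+8}}{12}.
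\end{equation}
Let $T=\bigoplus_{v=1}^m(1+v/m)1_2$. The system $A$ consists of $k+1$ groups of $2m$ modes. Let $K$ be the column of blocks
\begin{equation}
K_0=(\eta T)^{1/2},\qquad K_\alpha=\big(\nu_\alpha\delta_\alpha(1+R_\alpha)\big)^{1/2},
\end{equation}
and let $N$ be the diagonal matrix equal to $\frac14,\nu_1,\dots,\nu_k$ on the respective groups. Then $\|K^\dag N^{-1}K\|\le9\eta$, so $KK^\dag\le9\eta N$. In particular $0\le N\le1-KK^\dag$, and $P\mapsto N+KPK^\dag$ defines a Gaussian channel $\Lambda$. On general covariance matrices it acts as
\begin{equation}
\bP\mapsto\mathbf N+\mathbf K\bP\mathbf K^\dag,\qquad\mathbf K=K\oplus\bar K,\quad\mathbf N=N\oplus(1-N-KK^\dag)^T.
\end{equation}
Let $\rho_{AB}$ be the result of applying $\Lambda$ to half of a maximally entangled Gaussian state. Then $H$ is the infimum of $\E S(\Lambda\psi)$ over ensembles of pure states of definite parity with $\E\psi=\tau$. Restricting to Gaussian $\psi$, which include the configurations, gives $H_G$.

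\emph{An integral formula.} Let $\psi$ have covariance matrix $\bP$, and let $\psi_G$ be the Gaussian state with the same $\bP$. The identity $-x\log x=\int_0^\infty[\log(1+x/s)-x\log(1+1/s)]\,ds$ gives
\begin{equation}
S(\Lambda\psi_G)=\langle W_0\rangle_\psi+\int_0^\infty\Delta(M_s,\bP)\,ds,\qquad\Delta(M,\bP)=\log\det(1+M\bP)-\tr\bP\log(1+M).
\label{integral}
\end{equation}
Here $M_s=\mathbf K^\dag(\mathbf N+s)^{-1}\mathbf K$, and
\begin{equation}
\langle W_0\rangle_\psi=-\tr\mathbf N\log\mathbf N+\int_0^\infty\tr\bP\big[\log(1+M_s)-\mathbf K^\dag\mathbf K\log(1+1/s)\big]ds
\label{affine}
\end{equation}
is affine in $\bP$. We have $M_s=M_s^+\oplus M_s^-$, where
\begin{equation}
M_s^+=\frac{\eta T}{1/4+s}+\sum_\alpha f_\alpha(s)(1+R_\alpha),\qquad f_\alpha(s)=\frac{\nu_\alpha\delta_\alpha}{\nu_\alpha+s}.
\end{equation}
Keeping only the block $K_0$ would replace $M_s$ by the diagonal matrix
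$M_s^0=\eta T(\frac14+s)^{-1}\oplus\eta T(\frac34+s-\eta T)^{-1}$. Both matrices have norm $O(\eta/(1+s))$. Their difference has norm $O(\nu/(\nu+s))$ in the first summand and $O(\nu/(1+s))$ in the second.

\emph{The block $K_0$ selects configurations.} Let $P_v$ be the $2\times2$ site blocks of $\langle a_k^\dag a_j\rangle_\psi$, and put $e=2\sum_v\tr(P_v-P_v^2)$. Round the eigenvalues of each $P_v$ to $0$ or $1$ to get a configuration $\phi$. In both $\psi$ and $\psi_G$, the expected number of modes occupied differently from $\phi$ is at most $e$. Hence
\begin{equation}
\|\psi-\phi\|_1\le2\sqrt e,\qquad\|\psi_G-\phi\|_1\le2\sqrt e.
\label{close}
\end{equation}
Let $l_j$ be the diagonal entries of $\log(1+M_s^0)$. Let $X$ be the sum of the $l_j$ over the determinantal random set with kernel $\bP$. Then $0\le X\le1$, and
\begin{equation}
\Delta(M_s^0,\bP)=\log\E e^X-\E X\ge\frac{\mathrm{Var}X}6=\frac16\sum_jl_j^2(\bP-\bP^2)_{jj}+\frac1{12}\sum_{i,j}(l_i-l_j)^2|\bP_{ij}|^2.
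\end{equation}
For $s\le1/12$, all $l_j\ge\eta$. They are constant on each of the $2m$ blocks of size two, and differ by $\Omega(\eta/m)$ between blocks. Moreover, $e$ equals $\tr(\bP-\bP^2)$ plus the sum of the $|\bP_{ij}|^2$ outside these blocks. So, for a constant $c>0$,
\begin{equation}
\int_0^\infty\Delta(M_s^0,\bP)\,ds\ge3c\,\eta^2m^{-2}e.
\label{heavy}
\end{equation}
The left side vanishes on configurations.

\emph{Non-Gaussian inputs.} The state $\Lambda\psi_G$ is Gaussian and has the covariance matrix of $\Lambda\psi$. Therefore $S(\Lambda\psi)=S(\Lambda\psi_G)-S(\Lambda\psi\|\Lambda\psi_G)$.

Let $\Lambda_0$ be the attenuator $P\mapsto9\eta P+(1-9\eta)/2$. Then $\Lambda=\Lambda'\circ\Lambda_0$, where $\Lambda'$ has the parameters $K'=K/\sqrt{9\eta}$ and $N'=N-\frac12(1-9\eta)K'K'^\dag$. This is a channel because $K'K'^\dag\le N\le1/4$. The attenuator multiplies a Majorana monomial of degree $j$ by $(9\eta)^{j/2}$, and $\Lambda_0\psi_G\ge\tau/2$. The states $\psi$ and $\psi_G$ agree on monomials of degree below four. Data processing, the bound $S(\rho\|\rho')\le\tr(\rho-\rho')^2\rho'^{-1}$ and (\ref{close}) give
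\begin{equation}
S(\Lambda\psi\|\Lambda\psi_G)\le32e\sum_{j\ge4}\binom{4m}j(9\eta)^j=O(m^4\eta^4e)\le c\,\eta^2m^{-2}e.
\label{nongauss}
\end{equation}

\emph{The other blocks produce the penalty.} Let $G(\bP)=\int_0^\infty[\Delta(M_s,\bP)-\Delta(M_s^0,\bP)]\,ds$. The power series of $\Delta$ in $M$ starts at second order. Hence $G$ is Lipschitz in the operator norm, with constant
\begin{equation}
O(m)\int_0^\infty\frac{\nu\,ds}{(\nu+s)(1+s)}=O(m\nu\log(1/\nu)).
\label{lip}
\end{equation}
We evaluate $G$ on a configuration. There $\bP$ is a projection commuting with $M_s^0$, so $\Delta$ and its first derivative in $M$ vanish at $M_s^0$. The summand $M_s^-$ therefore contributes $O(m\nu^2)$.

Write $M_s^+=D_s+R_s$, where $R_s=\sum_\alpha f_\alpha R_\alpha$ has zero site blocks and $D_s$ is scalar on each site. With $\tilde R_s=(1+D_s)^{-1}R_s$ we have $\det(1+M_s^+P)=\det(1+D_sP)\det(1+\tilde R_sP)$. Since $\tr\tilde R_sP=0$,
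\begin{align}
\Delta(M_s^+,P)={}&\tr P[\log(1+D_s)-\log(1+M_s^+)]-\tfrac12\tr(\tilde R_sP)^2+\tfrac13\tr(\tilde R_sP)^3\nonumber\\
&-\tfrac14\tr(R_sP)^4+O(m\eta\|R_s\|^4).
\label{expand}
\end{align}
A closed walk of length at most three without loops visits no site twice. So the first line is a linear function of $\phi$. It is represented by an operator of norm $O(m^3\|R_s\|^2)$, because the term of first order in $R_s$ has zero site blocks. Its integral is thus $\langle W_2\rangle_\phi$ with $\|W_2\|=O(m^3\nu)$.

For the second line, $\int f_\alpha^4\,ds=4\lambda$. For $\alpha<\alpha'$ we have $\int f_\alpha^2f_{\alpha'}^2\,ds\le\delta_\alpha^2\delta_{\alpha'}^2\nu_{\alpha'}\le12\eta^2\lambda$. By H\"older's inequality, every mixed product of four of the $f_\alpha$ has integral $O(\eta\lambda)$. With (\ref{quartic}),
\begin{equation}
G(\bP_\phi)=\langle W_2-\lambda W_1\rangle_\phi+a\lambda Q(\phi)+O(mk^4\eta\lambda+m\nu^2).
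\label{light}
\end{equation}
The error is $O(c_0\omega\lambda)$.

\emph{Conclusion.} Put $W=W_0+W_2-\lambda W_1$ and $b_0=\tr W\tau$. For configurations, (\ref{integral}) and (\ref{light}) give $S(\Lambda\phi)\le\langle W\rangle_\phi+a\lambda Q(\phi)+a\lambda\omega/4$. In case (Y), therefore, $H_G\le b_0+a\lambda\omega/4$.

For general $\psi$, we pass from $\psi$ to $\phi$ in $G$, and back to $\psi$ in $\langle W_2-\lambda W_1\rangle$. By (\ref{close}) and (\ref{lip}), this costs
\begin{equation}
O(m^3\nu\log(1/\nu))\sqrt e\le c\,\eta^2m^{-2}e+O\big(m^8\eta^{-2}\nu^2\log^2(1/\nu)\big).
\end{equation}
The last term is $O(\eta\lambda)$, since $\nu\log^2(1/\nu)=O(\eta^{5k+15})$. Combining this with (\ref{heavy}), (\ref{nongauss}) and (\ref{light}) yields
\begin{equation}
S(\Lambda\psi)\ge\langle W\rangle_\psi+a\lambda Q(\phi)+c\,\eta^2m^{-2}e-a\lambda\omega/4.
\end{equation}
Average over an ensemble with $\E\psi=\tau$, and assume case (N). If $\E e\le\omega^2/4$, then $\|\E\phi-\tau\|_1\le\omega$, so $\E Q\ge\omega$. Otherwise the mean of the third term exceeds $a\lambda(\omega+\max|Q|)=O(\lambda mk)$. In both cases the average is at least $b_0+3a\lambda\omega/4$, and hence so is $H$.

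It remains to compute $b_0$. The numbers $\tr W_0\tau$ and $\tr W_2\tau$ are obtained by putting $\bP=1/2$ in (\ref{affine}) and $P=1/2$ in the first line of (\ref{expand}). The integrands are explicit and analytic for $\mathrm{Re}\,s>0$. Up to polynomial factors, they are $O(1+|\log s|)$ for $|s|\le1$ and $O(|s|^{-2})$ for $|s|\ge1$. Taylor expansion on dyadic intervals gives polynomially many bits in polynomial time.

Take $b$ and $\epsilon$ to be rational approximations of $b_0+3a\lambda\omega/8$ and $a\lambda\omega/4$. Finally, round the covariance matrix to polynomially many bits, keeping it physical. This is harmless. By Wick's theorem the density matrix is $2^{\poly(n)}$-Lipschitz in the covariance matrix, and $H$ and $H_G$ inherit the continuity bound for conditional entropy \cite{AF04}.
\end{proof}

We turn to the second ingredient. Consider tuples $(z,c)$ of three strings $z_1,z_2,z_3\in\{1,2\}^L$ and three signs $c_1,c_2,c_3$. Call a distribution on such tuples \emph{$\xi$-balanced} if
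\begin{equation}
\Big|\E\prod_{l\in I}c_l\,\mathbf 1[z_l=y_l]\Big|\le\xi
\end{equation}
for every nonempty $I\subseteq\{1,2,3\}$ and all strings $y_l$.

\begin{lemma}[EXP-hardness of balancing]
\label{lp}
For each language in EXP there are a polynomial $p$ and a polynomial-time map from inputs $x$ to Boolean circuits on tuples $(z,c)$, with the following properties. (Y) If $x$ is in the language, some distribution on accepted tuples is $0$-balanced. (N) Otherwise, no distribution on accepted tuples is $2^{-p(|x|)}$-balanced.
\end{lemma}

\begin{proof}
We use the theorem of Kalai, Raz and Rothblum \cite{KRR22}. Every language in EXP has a one-round interactive proof with a polynomial-time verifier, polynomially many provers, perfect completeness, and soundness error at most $1/2$ against no-signaling provers.

Add a prover who receives the verifier's random string and whose answer is ignored. Add an idle prover if needed, so that the number $J$ of provers is even. Identify each question alphabet with a nontrivial cyclic group. Call a list $h=(q,a)$ of questions and answers \emph{forbidden} if $q$ is generated by the random string it contains and the verifier rejects $a$. Perfect no-signaling strategies are, up to scale, the nonzero solutions $w\ge0$ of
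\begin{equation}
\sum_{a_i}w(q,a)-\sum_{a_i}w(q+1_i,a)=0\qquad\text{for all }i,\ q,\ (a_j)_{j\ne i}
\label{ns}
\end{equation}
that vanish on forbidden lists. Here $q+1_i$ increases the $i$th question by one.

Each variable $w(h)$ occurs in $t=2J$ distinct equations $e_1,\dots,e_t$, with signs $s_1,\dots,s_t$. These can be computed from $h$. Put $\pi_j=s_1\cdots s_j$. Since $J$ is even, $\pi_t=\pi_0=1$, so indices may be read modulo $t$. Encode the equations, the lists and one more symbol $*$ as strings of a common length. The circuit accepts three types of tuples, where $h$ is any list that is not forbidden:
\begin{equation}
\begin{array}{lll}
\text{I:}&z=(e_j,e_j,h),&c_1c_3=\pi_j,\quad c_2c_3=\pi_{j-1};\\
\text{II:}&z=(e_j,e_{j+1},h),&c_1c_3=c_2c_3=-\pi_j;\\
\text{III:}&z=(e,e',*),\ e\ne e',&c_1c_2=-1.
\end{array}
\end{equation}
Consider a $0$-balanced distribution on these tuples. The conditions for $I=\{1,3\}$ and $I=\{2,3\}$ say that the $2t$ values of $z$ with $z_3=h$ have a common probability $w(h)$. The condition for $I=\{1,2\}$ at $(e,e)$ is equation $e$ of (\ref{ns}), because $c_1c_2=s_j$ in type I. At $(e,e')$ with $e\ne e'$, it equates the weights of types II and III. So $w$ solves (\ref{ns}) and $3t\sum_hw(h)=1$.

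(Y) Conversely, give $z$ the weights prescribed by such a solution. Choose $c$ uniformly among the signs allowed for $z$. Then the conditions with $|I|$ odd hold by symmetry, as do those with $3\in I$ and $y_3=*$. So the distribution is $0$-balanced.

(N) A $\xi$-balanced distribution gives, in the same way, a vector $w\ge0$ that vanishes on forbidden lists and satisfies (\ref{ns}) and the normalization up to $2^{\poly}\xi$. Let $\Pi_i$ be the orthogonal projection onto the solutions of the equations for prover $i$. It replaces $\sum_{a_i}w$ by its average over $q_i$, spreading the correction evenly over $a_i$, so it moves $w$ by at most $2^{\poly}\xi$. The $\Pi_i$ act on different tensor factors and commute. Apply all of them, and add a constant of size $2^{\poly}\xi$ to restore positivity. The result is an exact solution whose sums over $a$ are all equal and at least $2^{-\poly}$. After normalization it is a no-signaling strategy that is rejected with probability at most $2^{\poly}\xi$. For $\xi=2^{-p(|x|)}$ with $p$ large enough, this contradicts soundness.
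\end{proof}

\begin{proof}[Proof of theorem \ref{fermion}]
The entropies in the definition of discord are efficiently computable. By lemma \ref{known}(a), and the continuity used at the end of the proof of lemma \ref{compile}, it suffices to treat $H$ and $H_G$.

If $r_v$ is $\pm$ the $i$th coordinate vector, we say that $v$ has \emph{color} $i$ and \emph{sign} $\pm$. By (\ref{span}), the following are allowed terms of a penalty:
\begin{equation}
\begin{array}{ll}
\text{edge:}&\sum_ir_{v,i}^2r_{w,i}^2=\sum_i(r_{v,i}^2-\chi_v/3)(r_{w,i}^2-\chi_w/3)+\chi_v\chi_w/3,\\[2pt]
\text{pin:}&(\chi_v-r_{v,i}^2)U_w,\\[2pt]
\text{link:}&\chi_v\chi_w-(r_{v,1}^2-r_{v,2}^2)(r_{w,1}+r_{w,2}+r_{w,3}).
\end{array}
\end{equation}
Edges and pins are always nonnegative. Edges and links vanish when either site is inactive, and a pin vanishes when $v$ is inactive. On two colored sites, each term is $0$ if its constraint holds and at least $1$ otherwise. An edge requires different colors, and a pin requires $v$ to have color $i$. A link requires $v$ to have color $1$ if $w$ has sign $+$, and color $2$ if $w$ has sign $-$.

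Suppose that an ensemble with all sites active is maximally mixed as a state of $m$ qubits. Independently replace each site by an empty or a full site, with probability $1/4$ each. The new ensemble has mean $\tau$, and vanishing terms still vanish. So in case (Y) it is enough to construct the qubit ensemble.

\emph{Part (b).} For some constant $\gamma_0>0$, it is NP-hard to distinguish $3$-colorable graphs of bounded degree from those in which every coloring leaves a fraction $\gamma_0$ of the edges monochromatic \cite{Pet94,FHKS02}. Replace each vertex by $t$ sites, where $2^{1-t}\le\gamma_0/2$. For each edge of the graph, include the edge terms between all pairs of copies of its endpoints. This penalty has constant degree.

(Y) A proper coloring with independent uniform signs gives the required ensemble.

(N) Given a configuration, color each vertex by a coordinate with $r_{v,i}^2\ge1/3$ of one of its active copies, or arbitrarily if it has none. A monochromatic edge with active copies at both ends contributes at least $1/9$ to $Q$. If $\|\E\phi-\tau\|_1\le\omega$, a given edge lacks such copies with probability at most $2^{1-t}+\omega$. So $\E Q\ge(\gamma_0/2-\omega)/9\ge\omega$ for $\omega=\gamma_0/20$. Lemma \ref{compile} now gives an inverse polynomial gap.

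\emph{Hardness in part (a).} Take the circuit of lemma \ref{lp}. Give it input sites $w_{l,j}$ and $v_{l,j}$ for $l\le3$ and $j\le L$. The colors of the $w_{l,j}$ spell $z_l$. The circuit reads the colors of the $v_{l,j}$ as signs, and takes $c_l$ to be their product over $j$. Link each $v_{l,j}$ to $w_{l,j}$, so that $c_l$ is the product of the signs of the $w_{l,j}$.

The standard reduction to $3$-coloring \cite{GJS76} embeds the input sites in a graph with a reference triangle, whose colors we pin. In a proper coloring the inputs have colors $1$ or $2$, and a coloring of the inputs extends to a proper one exactly when the circuit accepts. Call the $m_0$ vertices of this graph the main sites.

Let $\theta=2^{-\poly(|x|)}$ be chosen below. Attach to each main site $t$ triangles, each with two new sites, where $(3/4)^t\le\theta$. Let $Q_0$ be the sum of all edges and pins, and let $Q_1$ be the sum of the links. We apply lemma \ref{compile} to $Q=Q_0+\theta Q_1$ and $\omega=\theta^2$.

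(Y) Sample $(z,c)$ from the $0$-balanced distribution. Choose the signs of the $w_{l,j}$ uniformly subject to the three products $c_l$. Extend to a proper coloring that respects the links, and give all other sites independent uniform signs. Then $Q=0$. A nontrivial Pauli string has mean zero if it acts on any site other than the $w_{l,j}$, or on some but not all of the sites $w_{l,1},\dots,w_{l,L}$ for some $l$. All other nontrivial strings have mean zero by balance. So the qubit ensemble is maximally mixed.

(N) Suppose that $\|\E\phi-\tau\|_1\le\theta^2$ and $\E Q<\theta^2$. Since $Q_0\ge0$ and $|Q_1|=O(m_0)$, we have $\E Q_0=O(m_0\theta)$ and $\E Q_1\le\theta$.

Consider a triangle of active sites. If $Q_0<1/9$, the largest coordinates of its three vectors lie in different positions, and every other coordinate has square at most $3Q_0$. So each vector is within $O(\sqrt{Q_0})$ of a signed axis; this is trivially true if $Q_0\ge1/9$. The probability that none of the $t$ pairs attached to a given main site is fully active is at most $2\theta$. Rounding every active main site to a nearest signed axis therefore moves each $r_v$ by $O(\sqrt{m_0\theta})$ in expectation.

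After rounding, all edge, pin and link terms among the main sites are nonnegative, and their unweighted sum has mean at most $\poly(m_0)\sqrt\theta$. All main sites are active with probability at least $2^{-m_0}-\theta^2$. For every nonempty set $I$ of main sites and all colors $i_v$, the linear function
\begin{equation}
\prod_{v\in I}r_{v,i_v}\prod_{v\text{ main},\ v\notin I}\chi_v
\end{equation}
has mean at most $\theta^2$ in absolute value before rounding. After rounding the bound is $\poly(m_0)\sqrt\theta$. Now condition on the event that all main sites are active and all their rounded constraints hold. This gives a $2^{O(m_0)}\sqrt\theta$-balanced distribution on accepted tuples. Since $m_0$ does not depend on $\theta$, a suitable $\theta=2^{-\poly(|x|)}$ contradicts lemma \ref{lp}. Hence case (N) of lemma \ref{compile} applies.

\emph{Membership in EXP.} Let $B$ have $n_B$ modes. Then $H_G$ is the infimum of $2^{n_B}\E[\tr(\rho_B\psi)S(\rho_A^\psi)]$ over distributions on pure Gaussian states $\psi$ in which every nontrivial even Hermitian Majorana monomial $\mu$ has mean zero. These states form a compact homogeneous manifold of dimension $O(n^2)$, so a $\delta$-net with $\delta=2^{-\poly}$ can be listed in exponential time. Solve the linear program on the net, with the constraints relaxed by $\delta$.

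Any exact solution can be moved onto the net. Conversely, a relaxed solution is made exact by mixing in the states $(1\pm\mu)/2^{n_B}$ with total weight at most $4^n\delta$. These are mixtures of pure Gaussian states, as one sees by pairing the factors of $\mu$ (compare \cite{MCT13}). Either operation changes the objective by at most $2^{O(n)}\sqrt\delta$, which is less than $\epsilon/3$ for suitable $\delta$.
\end{proof}

\begin{remark}
The use of three indices in lemma \ref{lp} follows the idea behind the universality of three-way transportation polytopes \cite{DO06}. Three-party product measurements of this kind are related to classical processes without a causal order \cite{BFW14,KB23}. Accordingly, part (a) makes no claim for projective measurements or for measurements implemented by Gaussian circuits. Part (b) holds for any class of parity-respecting measurements that includes measuring occupation numbers in an arbitrary orbital basis.
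\end{remark}

\section{Applications}

For a bosonic Gaussian channel $\Phi$ with $n$ input modes, lemma \ref{known} and the correspondence of \cite{MSW04} show that the constrained Holevo capacity at the Gaussian input $V$ is $\chi_\Phi(V)=S(\Phi(V))-E_\Phi(V)$. Gao and Adesso \cite{GA26} prove that pure Gaussian signals with Gaussian modulation, used independently, attain the classical capacity under a mean energy constraint. At mean photon number $\bar n>0$, the capacity is thus the maximum of $\chi_\Phi(V)$ subject to $V+i\Omega\ge0$ and $\tr V\le2n+4\bar n$.

\begin{corollary}[bosonic classical capacity is in P]
\label{capacity}
For every multimode bosonic Gaussian channel, $\chi_\Phi(V)$ and the classical capacity at mean photon number $\bar n$ can be computed within $\epsilon$ in time polynomial in the input length and in $\log(1/\epsilon)$.
\end{corollary}

\begin{proof}
The proof of theorem \ref{boson} evaluates $E_\Phi$. The function $\chi_\Phi$ is concave. Indeed, $S$ is concave in the covariance matrix, while $E_\Phi$ is convex by geodesic convexity and the bound $\gamma_0\#_t\gamma_1\le(1-t)\gamma_0+t\gamma_1$, as observed in \cite{GA26}. The domain is bounded and contains a ball of radius $\bar n/\poly(n)$ about $(1+\bar n/n)1$. So $\{(V,y):-1\le y\le\chi_\Phi(V)\}$ is a convex body with known inner and outer balls. Theorem \ref{boson} and lemma \ref{cont} give it a polynomial-time weak membership oracle. Such an oracle suffices for weak optimization in polynomial time \cite[section 4.3]{GLS88}, and we maximize $y$.
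\end{proof}

Theorem \ref{fermion} also has a consequence for ordinary qubits. Dephasing the parity of $B$ turns a fermionic Gaussian state into an equal mixture of two Gaussian states. For the Jordan--Wigner image of that mixture, arbitrary qubit POVMs give the same $H$ as parity-respecting ones, and this is the $H$ of the original state. The classical correlation $S(\rho_A)-H$ of such qubit states, given by their covariance matrices, is therefore EXP-hard to compute to exponential precision and NP-hard to compute to inverse polynomial precision.

\section{Conclusion and outlook}

At exponential precision, Gaussian discord and Gaussian entanglement of formation are computable in polynomial time for bosons and are EXP-complete for fermions. The proofs indicate where the difference comes from. A single bosonic state generates a whole ensemble through its displacements, so the average state imposes just one matrix inequality. Fermions have no displacements. Their average state imposes exponentially many linear constraints, and these are rich enough to express any exponential-time computation.

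Several questions remain. Huang's certificate \cite{Hua14}, applied to the full density matrix, puts unrestricted fermionic discord in NEXP; is it complete for that class? What is its exact complexity at inverse polynomial error, and is it still hard at constant error? Does the hardness persist for thermal states of short-range free-fermion Hamiltonians?

\end{document}
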